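\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\xhdr}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\xhdrq}[1]{\medskip\noindent{\bf #1?}\ }
\newcommand{\snr}[1]{\mathrm{SNR}[#1]}

\title{A Short Proof that Distant Fringe Nodes Lower\\ the Signal-to-Noise Ratio in Link Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A record of the interactions of a core set of nodes also reveals a fringe of
outside contacts, and an analyst must decide how much of this fringe to use.
Benson and Kleinberg showed that for link prediction in a small-world lattice,
using all of it is never optimal: as the fringe grows, the signal-to-noise ratio
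of the common-neighbors predictor eventually declines toward a positive limit.

Here we give a short, self-contained proof of their theorem. It rests on two
observations: running averages of a non-increasing sequence do not increase, and
a distant node is about equally far from every node of the core. No special
functions, numerical checks, or case distinctions are needed, and the argument
extends from the decay exponent $\alpha = 1$ to every $\alpha \ge 1$.
\end{abstract}

\section{Introduction}

Anyone who measures a network has to decide where it
ends~\cite{Laumann}. The mailboxes of a company's employees, for example,
contain the messages that they sent to one another along with the messages that
they exchanged with many outsiders. In the terminology of Benson and
Kleinberg~\cite{BK-found}, the employees are the \emph{core} and the outsiders
are the \emph{fringe}. If we want to predict links within the core by counting
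common neighbors~\cite{LNK}, we can count over as much or as little of the
fringe as we like.

Benson and Kleinberg~\cite{BK} found that more fringe is not always better, either
in data or in random graph models. Their main theorem concerns a one-dimensional
small-world lattice, where the predictor compares a closer pair of core nodes
with a more widely separated pair, using the fringe up to distance $d$ from the
core. The signal-to-noise ratio (SNR) of this comparison has a positive limit as
$d \to \infty$ \cite[Theorem~3.5]{BK}, and some finite distance gives a strictly
larger SNR than every greater distance \cite[Theorem~3.7]{BK}. Thus, if the
first layer of fringe helps, an intermediate amount is optimal
\cite[Corollary~3.8]{BK}.

\xhdr{The present work: One layer at a time}
We prove all three statements from the definitions. The original proof, which is
the only earlier one that we know, has two computational parts. To show that the
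limiting signal is positive, it evaluates the limit with the digamma function and
then proves an inequality by cases, using a numerical check and an asymptotic
expansion with an explicit error bound. To show that the SNR declines, it
considers a window of additional layers and estimates the mean of their
contribution to third order and the variance to second order.

We remove both computations. The limiting signal never has to be evaluated,
because the expected number of common neighbors of a pair is a series whose terms
decrease with the pair's separation, plus a running average of a non-increasing
sequence. And in place of the window, we add a single layer and keep only the
leading order.

\xhdrq{Why is the leading order enough}
The layer at distance $d$ consists of two nodes, and each is a common neighbor of
each pair with probability asymptotic to $d^{-2}$. In units of $d^{-2}$, the layer
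therefore adds $1+1-1-1 = 0$ to the mean of the score difference and
$1+1+1+1 = 4$ to its variance. One algebraic identity turns this into the
theorem.

\section{Random graph model analysis}\label{sec:theory}

We first recall the framework of~\cite{BK}. We are given two pairs of core nodes,
$\{u,v\}$ and $\{w,z\}$, of which the first is more likely to be an edge, and
nested node sets $V_0 \subseteq V_1 \subseteq \cdots$, where $V_0$ is the core.
Let $A_s$ indicate that node $s$ is adjacent to both $u$ and $v$, and let $B_s$
indicate that $s$ is adjacent to both $w$ and $z$. (No node is adjacent to
itself.) The difference between the two common-neighbor scores on $V_d$ is
\[
Z_d = \sum_{s \in V_d} (A_s - B_s),
\]
and the prediction is correct when $Z_d > 0$.

\xhdr{The signal-to-noise ratio}
We write
\[
\mu_d = \mathbb{E}[Z_d], \qquad \sigma_d^2 = \mathbb{V}[Z_d], \qquad
S_d = \snr{Z_d} = \mu_d/\sigma_d .
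\]
When $\mu_d > 0$, Cantelli's inequality gives
$\Pr[Z_d > 0] \ge S_d^2/(1+S_d^2)$. This is the reason for maximizing $S_d$, but
it plays no role in the proofs.

\subsection{The small-world lattice}\label{sec:lattice}

In the lattice model~\cite{BK,Kleinberg}, the nodes are the integers, and
distinct nodes $i$ and $j$ are joined with probability $|i-j|^{-\alpha}$,
independently for different pairs. As in~\cite{BK}, we take $\alpha = 1$ and
$V_d = \{-(c+d), \ldots, c+d\}$. The four candidate nodes are fixed and satisfy
\[
-c \le u < v < w < z \le c \qquad\text{and}\qquad 2 \le v-u < z-w .
\]
(Benson and Kleinberg also require $u = -c$ and $z = c$, which we do not need.)
Note that $\sigma_d > 0$ for all $d$: the edge $\{w+1,z\}$ has probability
strictly between $0$ and $1$, and toggling it changes $Z_d$ by one because $w+1$
is always adjacent to $w$.

We begin by showing that, in the limit, the closer pair has the higher expected
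score.

\begin{lemma}[Positive signal]\label{lem:signal}
The means $\mu_d$ converge to a finite limit $\mu > 0$.
\end{lemma}

\begin{proof}
For two nodes at distance $r \ge 2$, the expected number of common neighbors in
$V_d$ converges to
\begin{equation}\label{eq:f}
f(r) = 2\sum_{k=1}^{\infty} \frac{1}{k(k+r)} + \sum_{k=1}^{r-1} \frac{1}{k(r-k)},
\end{equation}
where the two terms count the nodes outside and between the pair. The first term
is finite and strictly decreasing in $r$. Since
$\frac{1}{k(r-k)} = \frac1r\bigl(\frac1k + \frac1{r-k}\bigr)$, the second term is
$\frac1r\sum_{k=1}^{r-1}\frac2k$. This is the average of the first $r$ entries of
the non-increasing sequence $1, 1, \frac22, \frac23, \frac24, \ldots$, so it is
non-increasing in $r$. Hence $\mu = f(v-u) - f(z-w) > 0$.
\end{proof}

Saturation and decline now both follow from the effect of a single layer.

\begin{theorem}[SNR saturation and decline]\label{thm:main}
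The ratios $S_d$ converge to a finite limit $S^* > 0$, and there is a $D$ such
that $S_D > S_{D+1} > S_{D+2} > \cdots$. In particular,
$\snr{Z_D} > \snr{Z_{D+j}}$ for every $j > 0$.
\end{theorem}

\begin{proof}
For $d \ge 1$,
\[
Z_d = Z_{d-1} + A_{c+d} + A_{-(c+d)} - B_{c+d} - B_{-(c+d)} .
\]
The five terms on the right depend on disjoint sets of potential edges, so they
are independent. Each of the four indicators requires two edges whose lengths lie
between $d$ and $d+2c$, so its mean and its variance are both asymptotic to
$d^{-2}$. Therefore,
\begin{equation}\label{eq:layer}
d^2(\mu_d - \mu_{d-1}) \to 0
\qquad\text{and}\qquad
d^2(\sigma_d^2 - \sigma_{d-1}^2) \to 4 .
\end{equation}
The increments of $\sigma_d^2$ are thus summable as well as nonnegative, so
$\sigma_d$ has a finite limit $\sigma > 0$. By Lemma~\ref{lem:signal},
$S_d \to S^* = \mu/\sigma > 0$. Next, $\mu_d^2 = S_d^2\sigma_d^2$ gives the
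identity
\begin{equation}\label{eq:identity}
\sigma_d^2\,(S_d^2 - S_{d-1}^2)
= (\mu_d + \mu_{d-1})(\mu_d - \mu_{d-1}) - S_{d-1}^2\,(\sigma_d^2 - \sigma_{d-1}^2).
\end{equation}
By~\eqref{eq:layer}, $d^2$ times the right-hand side tends to $-4(S^*)^2 < 0$.
For all large $d$, we then have $S_d^2 < S_{d-1}^2$ and $S_{d-1} > 0$, and hence
$S_d < S_{d-1}$.
\end{proof}

The theorem confines the best choice of $d$ to a finite range, which gives the
last of the three statements.

\begin{corollary}[Intermediate-fringe optimality]\label{cor:intermediate}
The SNR attains its maximum over $d \ge 0$. If $\snr{Z_0} < \snr{Z_1}$, then every
maximizer $d^*$ satisfies $0 < d^* < \infty$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, the largest of $S_0, \ldots, S_D$ exceeds all later
terms and their limit. If $S_0 < S_1$, then $0$ is not a maximizer.
\end{proof}

This completes the proof of the lattice results of~\cite{BK}.

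\subsection{Lattices with faster decay}

Since we never evaluated the series in~\eqref{eq:f}, little in the argument
depends on the exponent. Only the partial fraction identity is special to
$\alpha = 1$, and a telescoping sum can take its place.

\begin{proposition}[Larger exponents]\label{prop:alpha}
Lemma~\ref{lem:signal}, Theorem~\ref{thm:main}, and
Corollary~\ref{cor:intermediate} hold for every $\alpha \ge 1$.
\end{proposition}

\begin{proof}
Let $p_k = k^{-\alpha}$. The first term of~\eqref{eq:f} becomes
$2\sum_{k \ge 1} p_k p_{k+r}$, which is still finite and strictly decreasing in
$r$. The second becomes $g(r) = \sum_{k=1}^{r-1} p_k p_{r-k}$. For $r \ge 2$, we
have $g(r+1) = p_r + \sum_{k=1}^{r-1} p_{k+1}p_{r-k}$, and so
\begin{align*}
g(r) - g(r+1)
&= \sum_{k=1}^{r-1} (p_k - p_{k+1})\,p_{r-k} - p_r \\
&\ge (1 - p_r)\,p_{r-1} - p_r
= p_{r-1}\,p_r\,\bigl(r^\alpha - 1 - (r-1)^\alpha\bigr) \ge 0 .
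\end{align*}
The first inequality uses $p_{r-k} \ge p_{r-1}$, and the second uses
$\alpha \ge 1$. This proves the lemma. The proofs of the theorem and the corollary
carry over with the factors $d^{\pm 2}$ replaced by $d^{\pm 2\alpha}$.
\end{proof}

\section{Discussion}

The closest earlier work is that of Benson and Kleinberg~\cite{BK}, to whom the
problem and the results of Section~\ref{sec:lattice} are due. We have also kept
several of their ideas: the decomposition~\eqref{eq:f}, the summability of the
variances, the comparison of squared SNRs, and the explanation that distant nodes
contribute more noise than signal. The partial fraction identity is standard and
is implicit in their digamma formula. Our contribution is the monotonicity
argument that replaces the proof of their Lemma~3.4, the one-layer comparison
that makes their Lemma~3.6 unnecessary, and the extension to $\alpha > 1$. We have
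not revisited their separate lemmas on stochastic block models.

Adding one layer at a time also settles three details. First, their Lemma~3.6 is
stated for a window of fixed length, whereas the theorem needs all lengths at
once; with consecutive values of $d$, no question of uniformity arises. Second,
their window variable records two indicators per layer, one for each new node and
the pair nearer to it, and we account for all four. Third, the two scores are
dependent inside the core, since $A_w$ and $B_u$, for instance, both involve the
edge $\{u,w\}$. This dependence affects only the constant $\sigma_0^2$ in the
variance, whose value we never use.

Other analyses of common neighbors address different questions. These include
justifications of the heuristic in latent space models~\cite{SCM} and stochastic
block models~\cite{SCB}, calculations of the distribution of the score in ring
lattices and other networks~\cite{LPW}, and variance-minimizing weights for common
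neighbors in hyperbolic random graphs~\cite{SM}.

Like the original theorem, ours concerns the SNR, and so it describes a lower
bound on the probability of a correct prediction rather than the probability
itself. Within that framework, identity~\eqref{eq:identity} shows how little the
lattice matters. Whenever the mean and the variance converge to positive limits,
and the variance increments are positive and asymptotically dominate the mean
increments, additional data eventually lowers the SNR.

\end{document}
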